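\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{result}[theorem]{Result}
\newtheorem{example}{Example}

\begin{document}

\title{On Completely Mixed Stochastic Games: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Das, Parthasarathy and Ravindran proved that if a finite, zero-sum, single player controlled
undiscounted stochastic game is completely mixed, then so are its $\beta$-discounted games for all
$\beta$ close to $1$. We give a short proof which needs only Shapley's theorem on discounted games
and the Abel limit of the powers of a stochastic matrix. The same proof applies to stationary Nash
equilibria of finite two-person non-zerosum games with a single controller. A variant covers finite
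zero-sum games with additive transitions, and answers the question of those authors on switching
control.
\end{abstract}

\section{Introduction}

Shapley \cite{shapley} introduced stochastic games and proved that finite discounted zero-sum games
have stationary optimal strategies. For the undiscounted payoff this can fail \cite{bigmatch}, but it
remains true when one player controls the transitions. In that case Parthasarathy and Raghavan
\cite{pr} proved more: the controller has one strategy which is optimal in the undiscounted game and
for all discount factors near $1$. Filar \cite{filar} carried Kaplansky's theory of completely mixed
matrix games \cite{kaplansky} over to these games, and Dubey, Neogy and Ghorui \cite{dng} extended
his results to switching control.

Das, Parthasarathy and Ravindran \cite{dpr} showed that a finite zero-sum single player controlled
game which is completely mixed for the undiscounted payoff is also completely mixed for all discount
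factors near $1$. They argue by compactness, from a lemma on limits of discounted optimal strategies.
The lemma rests on three results of \cite{pr}: the existence of the undiscounted value in stationary
strategies, the convergence of the normalized discounted values to it, and the uniformly optimal
strategy just mentioned, which is constructed from nonsingular submatrices of the Shapley matrices.
Also, the lemma concerns only the player who does not control the transitions, so the controller's
strategies call for a further argument.

In this paper we keep the compactness step of \cite{dpr} and prove directly that every limit of
discounted optimal \emph{pairs} is optimal in the undiscounted game. This treats both players
together, and it needs neither the results of \cite{pr} nor the structure theory of
\cite{kaplansky,filar}. The obstacle to such a limit argument is that the undiscounted payoff is not
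continuous in the controller's strategy. We avoid it by replacing the controller's strategy by its
limit \emph{before} the discount factor tends to $1$. Section \ref{zerosum} contains the proof.
Sections \ref{nonzero} and \ref{open} give extensions, on which that proof does not depend.

The two observations we use are familiar. The first is that a player with no influence on the
transitions simply maximizes the immediate reward. See for instance Singh and Hemachandra \cite{sh},
who also pass to the undiscounted limit in an example where the controller's strategy is constant in
$\beta$. The second is that a discounted best reply stays a best reply when its support shrinks.
Vrieze and Thuijsman \cite{vt} used this for limits of discounted equilibria in absorbing games.
The existence of stationary undiscounted optimal strategies under additive transitions is due to
Flesch, Thuijsman and Vrieze \cite{ftv}, whose proof, as we recall it, also takes limits of discounted
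optimal strategies. We therefore claim no priority for the statements of Lemmas \ref{limit} and
\ref{additive}. Our contribution is their short proofs and their application to completely mixed
games.

\section{Definition and preliminaries}

\begin{definition}[Finite zero-sum stochastic game]
There is a finite set $S$ of states, and each of two players has finitely many actions in each state.
If player-1 chooses row $i$ and player-2 chooses column $j$ in state $s$, then player-2 pays
$r(s,i,j)$ to player-1 and the next state is $s'$ with probability $q(s'|s,i,j)$. We write
$R(s)=(r(s,i,j))_{ij}$. The game is \emph{player-2 controlled} if $q$ does not depend on $i$,
\emph{player-1 controlled} if $q$ does not depend on $j$, and \emph{single player controlled} in
either case.
\end{definition}

\begin{definition}[Stationary strategies and payoffs]
A stationary strategy assigns to each state a probability vector on the player's actions there. It
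\emph{uses} the actions of positive probability. The sets $\mathbb P_1,\mathbb P_2$ of stationary
strategies are finite products of simplices. For $f\in\mathbb P_1$ and $g\in\mathbb P_2$, let $r(f,g)$
be the vector with entries $f(s)^tR(s)g(s)$, and let $Q(f,g)$ be the stochastic matrix with entries
$\sum_{i,j}f_i(s)q(s'|s,i,j)g_j(s)$. The payoffs of the $\beta$-discounted game $\Gamma_\beta$, where
$0\le\beta<1$, and of the undiscounted (limiting average) game $\Gamma$ are
\[
I_\beta(f,g)=[I-\beta Q(f,g)]^{-1}r(f,g),\qquad \Phi(f,g)=Q^*(f,g)\,r(f,g),
\]
where $Q^*=\lim_{N\to\infty}\frac1{N+1}\sum_{k=0}^NQ^k$. These vectors are indexed by the initial
state and are compared coordinatewise. In a player-2 controlled game we write $Q(g)$ for $Q(f,g)$.
\end{definition}

\begin{definition}[Optimal strategies and value]
A pair $(f^0,g^0)\in\mathbb P_1\times\mathbb P_2$ is \emph{optimal} in $\Gamma$ if
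\[
\Phi(f,g^0)\le\Phi(f^0,g^0)\le\Phi(f^0,g)\qquad\text{for all }f\in\mathbb P_1,\ g\in\mathbb P_2 .
\]
Optimal pairs of $\Gamma_\beta$ are defined with $I_\beta$ in place of $\Phi$, and their common
payoff is the \emph{value} $v_\beta$. An \emph{optimal strategy} is a member of an optimal pair.
\end{definition}

As in \cite{dpr}, all strategies are stationary. Allowing history dependent deviations would give the
same optimal pairs, since a player facing a stationary strategy has a stationary best reply \cite{fv}.

\begin{definition}[Completely mixed game \cite{filar}]
A strategy is \emph{completely mixed} if it uses every action in every state. A game is
\emph{completely mixed} if all optimal strategies of both players are completely mixed.
\end{definition}

\begin{definition}[Shapley matrix]
The Shapley matrix $R_\beta(s)$ has entries
\[
r(s,i,j)+\beta\sum_{s'\in S}q(s'|s,i,j)\,v_\beta(s').
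\]
\end{definition}

Let $d_\beta(f,g)$ be the vector with entries $f(s)^tR_\beta(s)g(s)-v_\beta(s)$. Then
$d_\beta(f,g)=r(f,g)-[I-\beta Q(f,g)]v_\beta$, and so
\begin{equation}\label{gap}
I_\beta(f,g)-v_\beta=[I-\beta Q(f,g)]^{-1}d_\beta(f,g).
\end{equation}
We need two classical results. Neither involves single control or complete mixing.

\begin{result}[Abel limit; see \cite{blackwell}]\label{abel}
For every stochastic matrix $Q$ the limit $Q^*$ exists, and the stochastic matrices
$(1-\beta)[I-\beta Q]^{-1}=(1-\beta)\sum_{k\ge0}\beta^kQ^k$ tend to $Q^*$ as $\beta\uparrow1$.
\end{result}

\begin{result}[Shapley \cite{shapley}]\label{shapley}
The game $\Gamma_\beta$ has an optimal pair, and the matrix game $R_\beta(s)$ has value $v_\beta(s)$.
A pair $(f,g)$ is optimal in $\Gamma_\beta$ if and only if $(f(s),g(s))$ is optimal in $R_\beta(s)$ for
every $s$.
\end{result}

The ``only if'' part, which is less often stated, can be read off from \eqref{gap}. At an optimal
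pair $d_\beta=0$. If one player deviates at the single state $s$, then $d_\beta$ stays zero outside
$s$, so $I_\beta(s)-v_\beta(s)$ is a positive multiple of $d_\beta(s)$. A deviation which is profitable
in $R_\beta(s)$ would thus be profitable in $\Gamma_\beta$.

\section{Zero-sum games}\label{zerosum}

The main theorem follows from one lemma, which makes no assumption of complete mixing.

\begin{lemma}\label{limit}
Consider a finite zero-sum player-2 controlled game. Let $\beta_n\uparrow1$, let $(f_n,g_n)$ be optimal
in $\Gamma_{\beta_n}$, and suppose that $(f_n,g_n)\to(f^0,g^0)$. Then $(f^0,g^0)$ is optimal in $\Gamma$.
\end{lemma}

\begin{proof}
Fix $f\in\mathbb P_1$ and $g\in\mathbb P_2$. By Result \ref{shapley}, $f_n(s)$ and $g_n(s)$ are best
replies to each other in $R_{\beta_n}(s)$, with payoff $v_{\beta_n}(s)$.

\emph{Player-1.} All rows of $R_{\beta_n}(s)-R(s)$ are equal, so $f_n(s)$ is also a best reply to
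$g_n(s)$ in $R(s)$. Thus $r(f,g_n)\le r(f_n,g_n)$, and in the limit $r(f,g^0)\le r(f^0,g^0)$.
Multiplying by the nonnegative matrix $Q^*(g^0)$ gives $\Phi(f,g^0)\le\Phi(f^0,g^0)$.

\emph{Player-2.} Since $g_n(s)$ is a best reply, each column of $R_{\beta_n}(s)$ that it uses pays
exactly $v_{\beta_n}(s)$ against $f_n(s)$. For large $n$, every column used by $g^0$ is used by $g_n$,
because $g_n\to g^0$. Hence $d_{\beta_n}(f_n,g^0)=0$. By \eqref{gap} and the optimality of $f_n$, we get
$I_{\beta_n}(f_n,g^0)=v_{\beta_n}\le I_{\beta_n}(f_n,g)$, that is,
\[
[I-\beta_nQ(g^0)]^{-1}r(f_n,g^0)\le[I-\beta_nQ(g)]^{-1}r(f_n,g).
\]
Multiply by $1-\beta_n$ and let $n\to\infty$. The matrices $Q(g^0)$ and $Q(g)$ are fixed, so Result
\ref{abel} gives $\Phi(f^0,g^0)\le\Phi(f^0,g)$.
\end{proof}

\begin{theorem}[Das, Parthasarathy and Ravindran \cite{dpr}]\label{main}
Let $\Gamma$ be a finite, zero-sum, single player controlled undiscounted stochastic game. If $\Gamma$
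is completely mixed, then there is $\beta_0\in[0,1)$ such that $\Gamma_\beta$ is completely mixed for
every $\beta\in(\beta_0,1)$.
\end{theorem}

\begin{proof}
After exchanging the players if necessary, which replaces $R(s)$ by $-R(s)^t$, we may assume that
player-2 is the controller. If there is no such $\beta_0$, then there are $\beta_n\uparrow1$ and optimal
pairs $(f_n,g_n)$ of $\Gamma_{\beta_n}$ in which $f_n$ or $g_n$ has a zero coordinate. The pairs with a
zero coordinate form a compact set, so a subsequence converges to such a pair. By Lemma \ref{limit}
this pair is optimal in $\Gamma$, which is impossible as $\Gamma$ is completely mixed.
\end{proof}

The restriction to $\beta$ near $1$ cannot be dropped, as the following example shows.

\begin{example}
There are two states, and in each of them column $j$ leads to $s_j$. The payoff matrices are
\[
R(s_1)=\begin{bmatrix}3&0\\2&1\end{bmatrix},\qquad R(s_2)=\begin{bmatrix}5&2\\4&3\end{bmatrix}.
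\]
The two Shapley matrices differ by $2$ in every entry, so $v_\beta(s_2)=v_\beta(s_1)+2$. Up to an
additive constant, both are therefore
$\left[\begin{smallmatrix}3&2\beta\\2&1+2\beta\end{smallmatrix}\right]$. This matrix has a pure saddle
point exactly when $\beta\le\frac12$. So $\Gamma_\beta$ is completely mixed exactly when
$\beta>\frac12$.

In $\Gamma$, the extra $2$ earned in $s_2$ may be paid one day earlier without changing $\Phi$. Both
payoff matrices then become $\left[\begin{smallmatrix}3&2\\2&3\end{smallmatrix}\right]$, so the value is
$\frac52$. If $f$ is pure in some state, player-2 can choose the cheaper column there with
probability $\frac23$ and mix equally in the other state. Both states are then recurrent, and the
payoff is below $\frac52$. If $g$ is pure in some state, then it is pure in a recurrent state, because
when one state is transient the other is absorbing. Starting there, player-1 can earn more than
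$\frac52$. Hence $\Gamma$ is completely mixed.
\end{example}

\section{Non-zerosum games}\label{nonzero}

In this section player $k\in\{1,2\}$ has a reward function $r^k$ and maximizes the corresponding
payoff $I^k_\beta$ or $\Phi^k$. A \emph{Nash equilibrium} is a stationary pair from which no player can
deviate profitably, whatever the initial state. Each half of the proof of Lemma \ref{limit} involves
the rewards of one player only, and this gives the following theorem.

\begin{theorem}
Let $\Gamma$ be a finite, two-person, single player controlled undiscounted stochastic game whose
Nash equilibria are all completely mixed. Then there is $\beta_0\in[0,1)$ such that, for every
$\beta\in(\beta_0,1)$, all Nash equilibria of $\Gamma_\beta$ are completely mixed.
\end{theorem}

\begin{proof}
Let player-2 be the controller. By the compactness argument of Theorem \ref{main}, it suffices to
show that a limit $(f^0,g^0)$ of equilibria $(f_n,g_n)$ of $\Gamma_{\beta_n}$, with $\beta_n\uparrow1$, is
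an equilibrium of $\Gamma$.

Form Shapley matrices for player $k$ with $r^k$ in place of $r$ and $I^k_{\beta_n}(f_n,g_n)$ in place of
$v_{\beta_n}$. Identity \eqref{gap} still holds. The argument after Result \ref{shapley} shows that in
each state each player plays a best reply in his own matrix. As in Lemma \ref{limit}, it follows that
for large $n$ and all $f,g$,
\[
r^1(f,g_n)\le r^1(f_n,g_n),\qquad
I^2_{\beta_n}(f_n,g^0)=I^2_{\beta_n}(f_n,g_n)\ge I^2_{\beta_n}(f_n,g).
\]
The same two passages to the limit give $\Phi^1(f,g^0)\le\Phi^1(f^0,g^0)$ and
$\Phi^2(f^0,g^0)\ge\Phi^2(f^0,g)$.
\end{proof}

\section{The open problem on switching control}\label{open}

We return to zero-sum games. A game has \emph{additive transitions} if
\[
q(s'|s,i,j)=q_1(s'|s,i)+q_2(s'|s,j)
\]
for some functions $q_1,q_2$. It has \emph{switching control} if, in each state, one of the two terms
can be taken to be zero. The paper \cite{dpr} closes by asking whether Theorem \ref{main}, and its
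consequence for symmetric payoff matrices, hold under switching control. Both do.

\begin{lemma}\label{additive}
The conclusion of Lemma \ref{limit} holds in every finite zero-sum game with additive transitions.
\end{lemma}

\begin{proof}
Fix $g\in\mathbb P_2$ and a state $s$. Put $C=R_{\beta_n}(s)$ and $R=R(s)$, and omit the argument $s$
from the strategies. The entries of $C-R$ have the form $a_i+b_j$, so $x^tCy=x^tRy$ whenever $x$ and
$y$ both have coordinate sum zero. For large $n$, every row used by $f^0$ is used by the best reply
$f_n$, so $(f^0-f_n)^tCg_n=0$. Therefore
\[
(f^0)^tCg=f_n^tCg+(f^0-f_n)^tC(g-g_n)\ge v_{\beta_n}(s)+(f^0-f_n)^tR(g-g_n).
\]
The last term tends to $0$. Hence $d_{\beta_n}(f^0,g)\ge-\epsilon_ne$, where $\epsilon_n\to0$ and $e$ is
the vector of ones. Since $(1-\beta_n)[I-\beta_nQ(f^0,g)]^{-1}$ is stochastic, \eqref{gap} gives
\[
(1-\beta_n)I_{\beta_n}(f^0,g)\ge(1-\beta_n)v_{\beta_n}-\epsilon_ne .
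\]
Exchanging the players, we find for each $f\in\mathbb P_1$ a sequence $\epsilon'_n\to0$ with
\[
(1-\beta_n)I_{\beta_n}(f,g^0)\le(1-\beta_n)v_{\beta_n}+\epsilon'_ne .
\]
Subtract and apply Result \ref{abel} to get $\Phi(f,g^0)\le\Phi(f^0,g)$ for all $f$ and $g$. The cases
$g=g^0$ and $f=f^0$ show that $(f^0,g^0)$ is optimal.
\end{proof}

\begin{theorem}
Let $\Gamma$ be a finite, zero-sum, completely mixed undiscounted stochastic game with additive
transitions.
\begin{enumerate}
\item[(i)] There is $\beta_0\in[0,1)$ such that $\Gamma_\beta$ is completely mixed for every
$\beta\in(\beta_0,1)$.
\item[(ii)] If $\Gamma$ has switching control and $R(s)$ is symmetric, then the matrix game $R(s)$ is
completely mixed.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Lemma \ref{additive} by the compactness argument of Theorem \ref{main}.

Part (ii) follows from (i) by a matrix argument like those in \cite{dpr,bkp}. After exchanging the
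players if necessary, player-2 controls the state $s$. Fix $\beta\in(\beta_0,1)$, and put $R=R(s)$ and
$C=R_\beta(s)$, so that $C=R+eb^t$ for some vector $b$. By (i) and Result \ref{shapley}, the matrix game
$C$ is completely mixed. Let $(x,y)$ be an optimal pair of $C$. Then $x^tC$ and $Cy$ are constant
vectors, so $Ry=\delta e$ for some $\delta$. By symmetry, $R$ has value $\delta$ and $y$ is optimal in
$R$ for both players.

Now let $z$ be optimal in $R$ for either player. Then $Rz-\delta e$ is nonnegative or nonpositive, and
it is orthogonal to the strictly positive vector $y$. Hence $Rz=\delta e$, and $Cz$ is constant. So
$(x,z)$ is an optimal pair of $C$, and $z$ is completely mixed.
\end{proof}

\end{document}
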